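# The exact defect of norm convergence in regularization with total generalized variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tikhonov regularization with the total generalized variation (TGV) is known to converge TGV-strictly in the space BD of symmetric tensor fields of bounded deformation. Here, the error in the norm of this space is studied. For a fixed order and fixed finite weights, its worst-case limit over all injective forward operators and all admissible data and parameter choices is computed exactly. For vector and tensor fields in dimension at least three, this limit is zero for a Baire-generic exact solution with integrable symmetrized derivative, simultaneously for all orders and weights. For scalar fields, and in dimensions one and two, it is generically positive. Under a source condition and a stability assumption on the operator, local rates in the BD-norm are obtained wherever the first-order residual of the exact solution is smooth and, viewed pointwise as a polynomial, has no real linear factor.

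**Mathematics subject classification:** 65J20, 49J45, 46B20, 26B30.

**Keywords:** Total generalized variation, symmetric tensor fields, strict convergence, wave cone, Bregman distance.

## 1 Introduction

We consider linear inverse problems $Ku=f$ for symmetric tensor fields of order $l\ge0$ on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, regularized by

$$\min_{u\in L^p(\Omega,\mathrm{Sym}^l(\mathbb R^d))}\ \frac1q\|Ku-f^\delta\|_Y^q+\beta\,\mathrm{TGV}_\alpha^{k,l}(u).\tag{1.1}$$

The order $k\ge1$ and the weights $\alpha\in\,]0,\infty[^k$ of the total generalized variation [8] are fixed. Bredies and Holler [6] proved that (1.1) is well posed in $\mathrm{BD}(\Omega,\mathrm{Sym}^l(\mathbb R^d))$, the space normed by $\|u\|_1+\|\mathcal Eu\|_{\mathcal M}$, where $\mathcal E$ is the symmetrized derivative. If $K$ is injective and the noise level $\delta$ satisfies $\delta^q/\beta\to0$ as $\beta\to0$, the solutions converge to the exact solution $u^\dagger$ *TGV-strictly*, that is, in $L^1$ and with convergence of the TGV-values.

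This is weaker than norm convergence, as the fine staircases in [6, Examples 5.7 and 5.8] illustrate. Those examples are scalar, however, whereas the theory covers all tensor orders. We therefore ask:

> *Given $u^\dagger$, how large can the error remain in the BD-norm, and when must it tend to zero?*

The answer is a formula. A symmetric tensor of order $l+1$ is a homogeneous polynomial of degree $l+1$ in $d$ variables. Let $\Lambda$ be the cone of those which have a real linear factor, including $0$. Write $\mathcal Eu=\mathcal E^au+\mathcal E^su$ for the Lebesgue decomposition, and let $W(u)$ be the set of optimal fields $w$ in the first step of the minimum representation of TGV, see (2.1). We define

$$\boxed{\ \Delta(u)=2\|\mathcal E^su\|_{\mathcal M}+2\max_{w\in W(u)}\int_{\{\mathcal E^au-w\in\Lambda\}}|\mathcal E^au-w|\,dx\ }\tag{1.2}$$

and prove three results.

First, $\Delta(u^\dagger)$ is the largest limiting BD-distance from $u^\dagger$ along TGV-strictly convergent sequences (Theorem 3.3). It is also the exact worst-case limiting error of (1.1) over all injective $K$. If $\mathcal E^su^\dagger=0$, denoising is already a worst case (Theorem 4.3).

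Second, there is a dichotomy in $(d,l)$ (Theorem 3.5). If $d\ge3$ and $l\ge1$, which includes diffusion tensor imaging, then $\Delta(u^\dagger)=0$ for a residual set of fields with $\mathcal Eu^\dagger\in L^1$, for all $k$ and $\alpha$ at once. For these fields, regularization converges in the BD-norm for every injective $K$, without a source condition. For all other $(d,l)$, a residual set of such fields has $\Delta(u^\dagger)>0$ for all $k$ and $\alpha$.

Third, suppose that TGV has a subgradient at $u^\dagger$ and that, for some $w^\dagger\in W(u^\dagger)$, the residual $\mathcal Eu^\dagger-w^\dagger$ is smooth and avoids $\Lambda$ on an open set. On bounded subsets of BD, the error is then controlled locally in that set by the square root of the Bregman distance plus a power of a weak norm (Theorem 5.1). The square root is optimal.

For the total variation, earlier results give convergence in Lebesgue norms [2], in the Bregman distance [9] and of level sets [14]. The theory for TGV is surveyed in [7]. On the analytic side, $\Lambda$ is the wave cone of compensated compactness [18], and our lower bounds use the classical laminates of that theory. Our upper bounds use an idea of De Philippis and Rindler [11], see also [10]: outside the wave cone, a weak-type estimate and a one-sided bound together give $L^1$-compactness. Related higher integrability results are in [5, 12]. More recently, Arroyo-Rabasa and Aussedat [4] quantified this rigidity for concentrations, and Scalabrino [16] described the singular concentrations compatible with convergence of energies.

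For $k=1$, the qualitative upper bound is close to these works, and we do not claim its mechanism as new. To our knowledge, formula (1.2), its sharpness for regularized solutions, the dichotomy and the square-root estimate are new.

Section 2 collects the tools, including an elliptic estimate whose proof is deferred to the appendix. Section 3 treats strict convergence and generic fields, Section 4 regularized solutions, and Section 5 rates. Section 6 concludes.

## 2 Preliminaries

### 2.1 Total generalized variation

We use the notation of [6], in particular the Frobenius norm on tensors. We abbreviate $\mathrm{Sym}^l=\mathrm{Sym}^l(\mathbb R^d)$, $\mathrm{BD}_l=\mathrm{BD}(\Omega,\mathrm{Sym}^l)$ and $\mathrm{TGV}=\mathrm{TGV}^{k,l}_\alpha$. The closed subspace of $\mathrm{BD}_l$ on which $\mathcal E^su=0$ is denoted by $\mathrm{LD}_l$. Integrable functions are identified with measures.

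Let $S=\mathrm{TGV}^{k-1,l+1}_{(\alpha_0,\dots,\alpha_{k-2})}$ if $k\ge2$, and let $S$ be the convex indicator functional of $\{0\}$ if $k=1$. By [6, Theorem 3.5, Remark 3.7],

$$\mathrm{TGV}(u)=\min_{w\in\mathrm{BD}_{l+1}}\alpha_{k-1}\|\mathcal Eu-w\|_{\mathcal M}+S(w),\tag{2.1}$$

and this is finite exactly on $\mathrm{BD}_l$. The set of minimizers is $W(u)$.

**Theorem 2.1.**

1. *$\mathrm{BD}_l$ embeds continuously into $L^{d/(d-1)}$ and compactly into $L^1$.*
2. *TGV and $S$ are lower semi-continuous in $L^1$, and $\|\cdot\|_1+\mathrm{TGV}$ is an equivalent norm on $\mathrm{BD}_l$.*
3. *The kernel of TGV is the finite-dimensional space of polynomials $\ker\mathcal E^k$. There is a projection $R$ onto it with $\|u-Ru\|_{\mathrm{BD}}\le C\,\mathrm{TGV}(u)$.*
4. *Each $w\in W(u)$ satisfies $\|w\|_{\mathrm{BD}}\le C\|\mathcal Eu\|_{\mathcal M}$.*
5. *$\mathcal C^\infty(\Omega,\mathrm{Sym}^l)\cap\mathrm{BD}_l$ is TGV-strictly dense in $\mathrm{BD}_l$.*

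*Proof.* These are Theorem 2.3, Propositions 3.3, 3.11, 3.14, 5.5 and Corollary 3.13 of [6]. ∎

### 2.2 Tensors with a linear factor

Identify $a\in\mathrm{Sym}^l$ with the form $y\mapsto a(y,\dots,y)$. The symmetrization $\xi\odot a$ of $\xi\otimes a$ is then the product of this form with $\xi\cdot y$, and $\mathcal E(\eta a)=\nabla\eta\odot a$ for scalar functions $\eta$. Thus

$$\Lambda=\{\xi\odot a\mid \xi\in\mathbb R^d,\ a\in\mathrm{Sym}^l\}.$$

Products of non-zero polynomials are non-zero, so $|\xi\odot a|\ge c|\xi||a|$ for some $c>0$. In particular, $\Lambda$ is closed.

The maximum in (1.2) exists. Indeed, $W(u)$ is compact in $L^1$ by Theorem 2.1, and $g\mapsto\|g\|_1-\int_{\{g\notin\Lambda\}}|g|\,dx$ is upper semi-continuous in $L^1$ by Fatou's lemma.

**Lemma 2.2.** *If $d\ge3$ and $l\ge1$, then $\Lambda$ is a Lebesgue null set in $\mathrm{Sym}^{l+1}$. Otherwise it has interior points. It is the whole space if $l=0$, if $d=1$, or if $d=2$ and $l$ is even.*

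*Proof.* The cone $\Lambda$ is a smooth image of $\mathbb S^{d-1}\times\mathrm{Sym}^l$. For $d\ge3$ and $l\ge1$,

$$\dim\mathrm{Sym}^{l+1}-\dim\mathrm{Sym}^l=\dim\mathrm{Sym}^{l+1}(\mathbb R^{d-1})\ge\tfrac{d(d-1)}2>d-1,$$

which proves the first claim. The cases $l=0$ and $d=1$ are clear. For $d=2$, a form which takes both signs has a non-trivial zero, hence a linear factor. These forms make up a non-empty open set, and every non-zero form of odd degree is among them. ∎

For a bounded open set $U$, a continuous field $\sigma$ with $|\sigma|=1$ and a measure $\nu$, both with values in $\mathrm{Sym}^{l+1}$, put

$$b_\sigma(\nu;U)=|\nu|(U)-\int_U\sigma\cdot d\nu.$$

This is subadditive in $\nu$ and lies between $0$ and $2|\nu|(U)$. For $t\ge0$ we use the weak norm

$$\|\varphi\|_{-t,U}=\sup\Big\{h^t\!\int_U\varphi\cdot\psi\,dx\ \Big|\ 0<h\le1,\ \psi\in\mathcal C_c^\infty(U),\ \|\nabla^j\psi\|_\infty\le h^{-j}\text{ for }0\le j\le\lceil t\rceil\Big\},$$

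omitting $U$ if $U=\Omega$. It increases with $U$ and is at most the $L^1$-norm, with equality for $t=0$. By interpolation it is also bounded by a multiple of the $H^{-t}$-norm.

**Theorem 2.3.** *Let $U'\subset\subset U$ be bounded open sets, and let $\sigma\in\mathcal C^\infty(U,\mathrm{Sym}^{l+1})$ satisfy $|\sigma(x)|=1$ and $\sigma(x)\notin\Lambda$ for all $x$. Denote by $P(x)$ the orthogonal projection onto $\sigma(x)^\perp$. Let $1<s<\infty$, $t\ge0$ and $M>0$. There is a $C>0$ such that*

$$|\mathcal E\varphi|(U')\le C\Big(b_\sigma(G+\mathcal E\varphi;U)^{1/2}+h\|z\|_{\mathrm{BD}(U)}+h^{-1-t}\|\varphi\|_{-t,U}\Big)\tag{2.2}$$

*for all $0<h\le1$, $\varphi\in\mathrm{BD}(U,\mathrm{Sym}^l)$, $G\in L^s(U,\mathrm{Sym}^{l+1})$ and $z\in\mathrm{BD}(U,\mathrm{Sym}^{l+1})$ with*

$$PG=Pz,\qquad |\mathcal E\varphi|(U)+\|G\|_s\le M.$$

*Proof.* See Appendix A. ∎

## 3 The defect of TGV-strict convergence

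### 3.1 The defect formula

We begin with a local form of the upper bound.

**Proposition 3.1.** *Let $u_n\to u$ TGV-strictly. There are a subsequence and a $w\in W(u)$ such that, with $g=\mathcal E^au-w$, every relatively closed $F\subset\Omega$ satisfies*

$$\limsup_{n\to\infty}|\mathcal E(u_n-u)|(F)\le2|\mathcal E^su|(F)+2\int_{F\cap\{g\in\Lambda\}}|g|\,dx.$$

*Proof.* Choose $w_n\in W(u_n)$. By Theorem 2.1, a subsequence converges in $L^1$ to some $w\in\mathrm{BD}_{l+1}$. Both summands in (2.1) are lower semi-continuous along $(u_n,w_n)$, and their sum tends to $\mathrm{TGV}(u)$. Hence $w\in W(u)$ and each summand converges to its value at $(u,w)$.

Put $\nu_n=\mathcal Eu_n-w$ and $\nu=\mathcal Eu-w$. It follows that $\nu_n\overset*\rightharpoonup\nu$ and $\|\nu_n\|_{\mathcal M}\to\|\nu\|_{\mathcal M}$. Consequently $|\nu_n|\to|\nu|$ narrowly, that is, against bounded continuous functions [3, Proposition 1.80]. The measures $|\mathcal E(u_n-u)|=|\nu_n-\nu|$ are therefore tight, and a further subsequence converges narrowly to a measure

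$$\theta\le2|\nu|=2|g|+2|\mathcal E^su|.$$

By the portmanteau theorem, it suffices to show that the Lebesgue density of $\theta$ vanishes almost everywhere on $\{g\notin\Lambda\}$.

For almost every $x_0$ in this set, $\theta$ has a density at $x_0$ and, with $A=g(x_0)$ and $B_r=B_r(x_0)$,

$$\omega(r):=r^{-d}|\nu-A|(B_r)\to0\qquad(r\to0).$$

Let $\sigma=A/|A|$. Take a small $r$ with $|\nu|(\partial B_r)=0$, and define $\varphi_n(y)=r^{-1}(u_n-u)(x_0+ry)$ on the unit ball $B$. Then $\|\varphi_n\|_1\to0$, and $\limsup_n|\mathcal E\varphi_n|(B)\le2r^{-d}|\nu|(B_r)$ is bounded independently of $r$. Moreover,

$$b_\sigma(A+\mathcal E\varphi_n;B)\le r^{-d}b_\sigma(\nu_n;B_r)+2\omega(r)\ \longrightarrow\ r^{-d}b_\sigma(\nu;B_r)+2\omega(r)\le4\omega(r),$$

where we used $b_\sigma(A;B_r)=0$. Apply Theorem 2.3 with $G=A$, $z=0$, $h=1$ and $t=0$. It gives $r^{-d}\theta(B_{r/2})\le C\omega(r)^{1/2}$ with $C$ independent of $r$. Now let $r\to0$. ∎

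For the lower bound we insert staircases where the residual lies in $\Lambda$. Their length scale is recorded for use in Section 4.

**Lemma 3.2.** *Let $u\in\mathrm{BD}_l$, $w\in W(u)$, $g=\mathcal E^au-w$ and $c<2\int_{\{g\in\Lambda\}}|g|\,dx$. There are $C>0$, positive numbers $h_n\to0$ and fields $\varphi_n\in\mathcal C_c^\infty(\Omega,\mathrm{Sym}^l)$, $\psi_n\in\mathcal C_c^\infty(\Omega,\mathrm{Sym}^{l+1})$ such that $u+\varphi_n\to u$ TGV-strictly and*

$$\|\varphi_n\|_\infty\le Ch_n,\quad\|\psi_n\|_\infty\le1,\quad\|\operatorname{div}\psi_n\|_\infty\le\frac C{h_n},\quad\liminf_{n\to\infty}\int_\Omega\psi_n\cdot\mathcal E\varphi_n\,dx\ge c.$$

*Proof.* For $c\le0$ take zero fields. Otherwise choose $L>0$ and $\kappa<2$ such that $\Sigma=\{g\in\Lambda,\ 0<|g|\le L\}$ satisfies $\kappa\int_\Sigma|g|\,dx>c$. There are smooth $1$-periodic functions $\vartheta,\tau$ with

$$\vartheta'\ge-1,\qquad|\tau|\le1,\qquad\int_0^1\tau\vartheta'\ge\kappa.$$

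Indeed, let $1+\vartheta'$ be a narrow non-negative bump of integral one, and let $\tau$ approximate the sign of $\vartheta'$.

Given $\varepsilon>0$, choose finitely many disjoint compact sets $F_j\subset\Sigma$, tensors $A_j=\xi_j\odot a_j\in g(\Sigma)$ with $|\xi_j|=1$, and cut-offs $\chi_j\in\mathcal C_c^\infty(\Omega,[0,1])$ with disjoint supports and $\chi_j=1$ on $F_j$. We arrange that both $\sum_j1_{F_j}A_j$ and $\sum_j\chi_jA_j$ are within $\varepsilon$ of $1_\Sigma g$ in $L^1$. Set

$$\varphi=h\sum_j\chi_j\,\vartheta\Big(\frac{\xi_j\cdot x}h\Big)a_j,\qquad\psi=\sum_j\chi_j\,\tau\Big(\frac{\xi_j\cdot x}h\Big)\frac{A_j}{|A_j|}.$$

Since $|a_j|$ is bounded in terms of $L$, the three supremum bounds hold for small $h$ with $C$ independent of $\varepsilon$. For fixed $\varepsilon$ we have $\mathcal E\varphi=\sum_j\chi_j\vartheta'(\xi_j\cdot x/h)A_j+O(h)$. As $1+\vartheta'$ is non-negative with mean one,

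$$\limsup_{h\to0}\|g+\mathcal E\varphi\|_1\le\int_{\Omega\setminus\Sigma}|g|\,dx+\varepsilon+\sum_j|A_j|\int_\Omega\chi_j\,dx\le\|g\|_1+2\varepsilon.$$

Using the same $w$ in (2.1) gives $\limsup_{h\to0}\mathrm{TGV}(u+\varphi)\le\mathrm{TGV}(u)+2\alpha_{k-1}\varepsilon$. Furthermore,

$$\lim_{h\to0}\int_\Omega\psi\cdot\mathcal E\varphi\,dx\ge\kappa\sum_j|A_j|\int_\Omega\chi_j^2\,dx\ge\kappa\Big(\int_\Sigma|g|\,dx-\varepsilon\Big).$$

Take $\varepsilon=1/n$ and $h=h_n$ sufficiently small. Strict convergence follows by lower semi-continuity. ∎

**Theorem 3.3.** *Let $u\in\mathrm{BD}_l$. Every sequence converging TGV-strictly to $u$ satisfies*

$$\limsup_{n\to\infty}\|u_n-u\|_{\mathrm{BD}}\le\Delta(u),$$

*and for some such sequence $\|u_n-u\|_{\mathrm{BD}}\to\Delta(u)$.*

*In particular, TGV-strict convergence to $u$ implies norm convergence if and only if $u\in\mathrm{LD}_l$ and, for every $w\in W(u)$ and almost every $x$, the form $(\mathcal Eu-w)(x)$ is zero or has no real linear factor.*

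*Proof.* For the inequality, apply Proposition 3.1 with $F=\Omega$ to a subsequence realizing the limes superior.

Conversely, let $w$ attain the maximum in (1.2), and take $c$ and $\varphi_n$ as in Lemma 3.2. For each $n$, choose smooth fields $v_{n,j}\to u+\varphi_n$ TGV-strictly. Then

$$\|\mathcal E(v_{n,j}-u)\|_{\mathcal M}=\|\mathcal Ev_{n,j}-\mathcal E^au\|_1+\|\mathcal E^su\|_{\mathcal M}.$$

Since $\mathcal Ev_{n,j}-\mathcal E^au\overset*\rightharpoonup\mathcal E\varphi_n+\mathcal E^su$, the limes inferior in $j$ is at least $\|\mathcal E\varphi_n\|_1+2\|\mathcal E^su\|_{\mathcal M}$. Also $\liminf_n\|\mathcal E\varphi_n\|_1\ge c$. Strict convergence is metrizable, so a diagonal argument in $j$, $n$ and $c$ gives the desired sequence. ∎

**Example 3.4.** If $\Lambda$ is the whole space, then $\Delta(u)=2\max_{w\in W(u)}\|\mathcal Eu-w\|_{\mathcal M}$. For the scalar total variation, this is $2\,\mathrm{TV}(u)$.

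Consider $u(x)=x^2/2$ on $]0,1[$, with $k=2$, $\alpha=(\lambda,1)$ and $0<\lambda<1/2$. For $v(x)=\min(x,\lambda,1-x)$ and any $w\in\mathrm{BV}(]0,1[)$,

$$\|x-w\|_1+\lambda\|w'\|_{\mathcal M}\ge-\int_0^1 (x-w)\,v'\,dx+\int_0^1 v\,dw'=\lambda-\lambda^2.$$

Equality holds exactly for $w=\min(\max(x,\lambda),1-\lambda)$. Hence $\Delta(u)=2\lambda^2$, compared with $\Delta(u)=1$ for the total variation. In this sense, $\Delta$ measures how much staircasing a functional tolerates.

### 3.2 Generic behaviour

The optimal fields depend on $u$ in a way which is hard to control. We avoid this difficulty by treating all $w\in\mathrm{BD}_{l+1}$ at once.

**Theorem 3.5.**

1. *Let $d\ge3$, $l\ge1$ and $u_0\in\mathrm{BD}_l$. Let $Z$ be $\mathrm{LD}_l$ or $\mathcal C^1(\overline\Omega,\mathrm{Sym}^l)$. For a residual set of $u\in u_0+Z$,*
$$\mathcal E^au-w\notin\Lambda\quad\text{a.e., for every }w\in\mathrm{BD}_{l+1}.\tag{3.1}$$
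*For these $u$, we have $\Delta(u)=2\|\mathcal E^su_0\|_{\mathcal M}$ for all $k$ and $\alpha$. In particular, $\Delta(u)=0$ if $u_0=0$.*
2. *Let $d\le2$ or $l=0$. For a residual set of $u\in\mathrm{LD}_l$, we have $\Delta(u)>0$ for all $k$ and $\alpha$.*

*Proof.* For integers $M\ge1$, let $\mathcal B_M$ be the closed ball of radius $M$ in $\mathrm{BD}_{l+1}$. It is compact in $L^1$.

*Part 1.* Let $N_M$ consist of those $u\in u_0+Z$ for which $|\{\mathcal E^au-w\in\Lambda\}|\ge1/M$ for some $w\in\mathcal B_M$. This set is closed, by compactness of $\mathcal B_M$, almost everywhere convergence along subsequences, and closedness of $\Lambda$. We show that it has no interior point.

The monomials give a basis $A_j=\xi_j\odot a_j$, $j=1,\dots,m$, of $\mathrm{Sym}^{l+1}$ in which each $\xi_j$ is parallel to a coordinate axis. Rescaling the factors, we make the lengths $|\xi_j|$ rationally independent. Then no non-trivial integer combination of the $\xi_j$ vanishes. For $h\le1$, the fields

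$$\varphi_h=\varepsilon h\sum_j\sin(\xi_j\cdot x/h)\,a_j$$

satisfy $\|\varphi_h\|_Z\le C\varepsilon$ and $\mathcal E\varphi_h=\varepsilon\sum_j\cos(\xi_j\cdot x/h)A_j$.

If $u$ were interior to $N_M$, then $u+\varphi_{h_n}\in N_M$ for some $\varepsilon>0$ and $h_n\to0$. We may assume that the corresponding $w_n\in\mathcal B_M$ converge in $L^1$ to some $w$. Let $\mu_n$ be the image of Lebesgue measure on $\Omega$ under

$$x\mapsto\big((\mathcal E^au-w_n)(x),(\xi_j\cdot x/h_n)_j\big)\in\mathrm{Sym}^{l+1}\times(\mathbb R/2\pi\mathbb Z)^m.$$

Test with products of bounded Lipschitz functions and characters. The Riemann–Lebesgue lemma shows that $\mu_n$ converges narrowly to the product $\mu$ of the distribution of $\mathcal E^au-w$ and normalized Haar measure. The closed set

$$\Big\{(A,y)\ \Big|\ A+\varepsilon\sum_j\cos(y_j)A_j\in\Lambda\Big\}$$

has $\mu_n$-measure at least $1/M$, hence also $\mu$-measure at least $1/M$. But it is $\mu$-null, since $\sum_j\cos(y_j)A_j$ has an absolutely continuous distribution and $\Lambda$ is a null set. Thus $N_M$ is nowhere dense, and (3.1) holds outside $\bigcup_MN_M$.

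*Part 2.* By Lemma 2.2 there is a non-empty open cone $\Gamma\subset\Lambda\setminus\{0\}$. Now let $N_M$ consist of those $u\in\mathrm{LD}_l$ for which $\mathcal Eu-w\notin\Gamma$ almost everywhere for some $w\in\mathcal B_M$. This set is closed as before.

Fix $A\in\Gamma$ and $\varphi\in\mathcal C_c^\infty(B_1(0),\mathrm{Sym}^l)$ with $\mathcal E\varphi=A$ on $B_{1/2}(0)$, obtained by cutting off $x\mapsto A(x,\cdot,\dots,\cdot)$. For $x_0\in\Omega$ and small $r$, the field $\varphi_r=\varepsilon r^{1-d}\varphi((\cdot-x_0)/r)$ has BD-norm at most $C\varepsilon$. If $u+\varphi_r\in N_M$, then some $w\in\mathcal B_M$ satisfies

$$|\mathcal Eu-w|\ge\varepsilon r^{-d}\operatorname{dist}(A,\mathrm{Sym}^{l+1}\setminus\Gamma)\quad\text{a.e. in }B_{r/2}(x_0).$$

For small $r$ this contradicts the equi-integrability of $\mathcal Eu-\mathcal B_M$. So $N_M$ is nowhere dense. Outside $\bigcup_MN_M$, the integral in (1.2) is positive for every $w$. ∎

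Under a restriction on the weights, the first conclusion also holds for typical polynomial fields. For $k=2$ and $l=0$, the first assertion below is due to Papafitsoros and Valkonen [15].

**Proposition 3.6.** *There is a $C_0=C_0(\Omega,k,l)$ with the following property. Suppose that*

$$k=1\qquad\text{or}\qquad\min_{i\le k-2}\alpha_i>C_0\,\alpha_{k-1}.\tag{3.2}$$

*Then $W(u)\subset\ker\mathcal E^{k-1}$ for all $u\in\mathrm{BD}_l$. If also $d\ge3$, $l\ge1$ and $n$ is sufficiently large, then $\Delta(u)=0$ for Lebesgue-almost every polynomial field $u$ of degree at most $n$.*

*Proof.* For $k=1$, $W(u)=\{0\}$. For $k\ge2$, Theorem 2.1 gives a projection $R$ onto $\ker\mathcal E^{k-1}$ with

$$\|w-Rw\|_1\le C_0\,\mathrm{TGV}^{k-1,l+1}_{(1,\dots,1)}(w)\le C_0\,S(w)\big/\min_{i\le k-2}\alpha_i.$$

If $S(w)>0$, replacing $w$ by $Rw$ therefore strictly decreases the objective in (2.1).

For the second claim, $\Lambda$ is semialgebraic and null, so it lies in the zero set of a non-zero polynomial $\pi$ on $\mathrm{Sym}^{l+1}$. Choose $N>\dim\ker\mathcal E^{k-1}$ distinct points $x_i\in\Omega$. The tuples $(w(x_i)+A_i)_{i\le N}$ with $w\in\ker\mathcal E^{k-1}$ and $\pi(A_i)=0$ form a semialgebraic set of positive codimension in $(\mathrm{Sym}^{l+1})^N$.

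For large $n$, the linear map $u\mapsto(\mathcal Eu(x_i))_i$ is onto, so almost every $u$ is mapped outside this set. For such $u$ and every $w\in\ker\mathcal E^{k-1}$, the polynomial $\pi(\mathcal Eu-w)$ is non-zero at some $x_i$, hence almost everywhere. ∎

## 4 Norm convergence for linear inverse problems

Fix $p,q\in[1,\infty[$ with $p\le d/(d-1)$, and fix $u^\dagger\in\mathrm{BD}_l$. Let $K$ be a continuous, linear and injective map from $L^p(\Omega,\mathrm{Sym}^l)$ to a normed space $Y$. Solutions of (1.1) exist by [6, Corollary 4.3].

We call a sequence $(f_n,\delta_n,\beta_n)$ with $\delta_n,\beta_n>0$ *admissible* if

$$\|f_n-Ku^\dagger\|_Y\le\delta_n,\qquad\beta_n\to0,\qquad\delta_n^q/\beta_n\to0.$$

The worst-case limiting error is

$$\operatorname{err}(K,u^\dagger)=\sup\ \limsup_{n\to\infty}\|u_n-u^\dagger\|_{\mathrm{BD}},$$

where the supremum runs over all admissible sequences and all corresponding solutions $u_n$ of (1.1).

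**Lemma 4.1.** *We have $\|v\|_{\mathrm{BD}}\le C(\|Kv\|_Y+\mathrm{TGV}(v))$ on $\mathrm{BD}_l$. If $Kv_n\to Ku^\dagger$ and $\mathrm{TGV}(v_n)$ is bounded, then $v_n\to u^\dagger$ in $L^1$.*

*Proof.* The estimate follows from Theorem 2.1(3) and the injectivity of $K$ on the finite-dimensional space $\ker\mathcal E^k$. Hence $\{v_n\}$ is relatively compact in $L^1$ and bounded in $L^p$. Every $L^1$-accumulation point is a weak $L^p$-accumulation point, so it equals $u^\dagger$ by injectivity. ∎

The next lemma shows that a perturbation which is asymptotically free for TGV survives a suitable admissible regularization.

**Lemma 4.2.** *Let $z_n\in\mathrm{BD}_l$ and $0<\delta_n\to0$ satisfy $\|Kz_n\|_Y\le\delta_n$ and $\limsup_n\mathrm{TGV}(u^\dagger+z_n)\le\mathrm{TGV}(u^\dagger)$. Put $f_n=K(u^\dagger+z_n)$. There are $\beta_n$ such that $(f_n,\delta_n,\beta_n)$ is admissible and all corresponding solutions satisfy $\|K(u_n-u^\dagger-z_n)\|_Y=o(\delta_n)$.*

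*Proof.* Let $L=\sup_n\mathrm{TGV}(u^\dagger+z_n)$, $r_n=\delta_n+(qL)^{1/q}\delta_n^{1/2}$ and

$$\omega_n=\max\Big(\delta_n^q,\ \mathrm{TGV}(u^\dagger+z_n)-\inf_{\|K(v-u^\dagger)\|_Y\le r_n}\mathrm{TGV}(v)\Big).$$

Lemma 4.1 and lower semi-continuity give $\omega_n\to0$. Thus $\beta_n=\delta_n^q\omega_n^{-1/2}\le\delta_n^{q/2}$ is an admissible choice. By minimality,

$$\|Ku_n-f_n\|_Y^q\le q\beta_n\big(\mathrm{TGV}(u^\dagger+z_n)-\mathrm{TGV}(u_n)\big).$$

The right-hand side is at most $qL\delta_n^{q/2}$, so $\|K(u_n-u^\dagger)\|_Y\le r_n$. Knowing this, we can bound it by $q\beta_n\omega_n=q\delta_n^q\omega_n^{1/2}$. ∎

**Theorem 4.3.** *Let $u^\dagger\in\mathrm{BD}_l$.*

1. *For every injective $K$ as above, $\operatorname{err}(K,u^\dagger)\le\Delta(u^\dagger)$.*
2. *Equality holds for some compact injective $K$ with $Y=\ell^2$.*
3. *If $u^\dagger\in\mathrm{LD}_l$, equality holds for the identity on $L^p(\Omega,\mathrm{Sym}^l)$.*

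*Proof.* *Part 1.* Comparison with $u^\dagger$ gives $Ku_n\to Ku^\dagger$ and $\limsup_n\mathrm{TGV}(u_n)\le\mathrm{TGV}(u^\dagger)$. By Lemma 4.1, $u_n\to u^\dagger$ TGV-strictly, as in [6, Theorem 4.8]. Theorem 3.3 applies.

*Part 2.* Write $\Delta=\Delta(u^\dagger)$. Take $v_j\to u^\dagger$ TGV-strictly with $\|\mathcal E(v_j-u^\dagger)\|_{\mathcal M}\to\Delta$, and a sequence $\{e_n\}$ in $\mathcal C_c^\infty(\Omega,\mathrm{Sym}^l)$ which is dense in $\mathcal C_0(\Omega,\mathrm{Sym}^l)$. We construct perturbations $z_n$ and test fields $y_i\in\mathcal C_c^\infty(\Omega,\mathrm{Sym}^l)$ recursively.

Given $y_1,\dots,y_{2n-2}$, let $\Pi$ be the $L^2$-orthogonal projection onto their span. It extends continuously to a map $L^1\to\mathrm{BD}_l$. For large $j$, the field $z_n=(\mathrm{id}-\Pi)(v_j-u^\dagger)$ therefore satisfies

$$\|z_n\|_1<\tfrac1n,\qquad\mathrm{TGV}(u^\dagger+z_n)<\mathrm{TGV}(u^\dagger)+\tfrac1n,\qquad\big|\|\mathcal Ez_n\|_{\mathcal M}-\Delta\big|<\tfrac1n.$$

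Choose $\psi_n\in\mathcal C_c^\infty(\Omega,\mathrm{Sym}^{l+1})$ with $\|\psi_n\|_\infty\le1$ such that $y_{2n-1}=-\operatorname{div}\psi_n$ satisfies $\langle y_{2n-1},z_n\rangle>\Delta-1/n$. Put $y_{2n}=e_n$.

With $p^*$ the dual exponent, define

$$\kappa_1=1,\qquad\kappa_{i+1}=\frac{\kappa_i}{2(1+\|y_{i+1}\|_{p^*})},\qquad Kv=(\kappa_i\langle y_i,v\rangle)_{i\ge1}.$$

Then $\sum_{i>m}\kappa_i\|y_i\|_{p^*}\le\kappa_m\to0$, so $K$ is compact. It is injective because the $y_i$ include the $e_n$. The first $2n-2$ entries of $Kz_n$ vanish, whence

$$\|Kz_n\|_{\ell^2}\le\kappa_{2n-1}\big(\|\mathcal Ez_n\|_{\mathcal M}+\|z_n\|_p\big)\le C\kappa_{2n-1}=:\delta_n.$$

The solutions in Lemma 4.2 thus satisfy $\langle y_{2n-1},u_n-u^\dagger-z_n\rangle\to0$. Consequently,

$$\|\mathcal E(u_n-u^\dagger)\|_{\mathcal M}\ge\langle y_{2n-1},u_n-u^\dagger\rangle\ge\Delta-o(1).$$

*Part 3.* For $c<\Delta(u^\dagger)$, take $\varphi_n,\psi_n,h_n$ from Lemma 3.2 with a maximizing $w$. Apply Lemma 4.2 with $z_n=\varphi_n$ and $\delta_n=C|\Omega|^{1/p}h_n$. Then $\|u_n-u^\dagger-\varphi_n\|_1=o(h_n)$, and

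$$\|\mathcal E(u_n-u^\dagger)\|_{\mathcal M}\ge\int_\Omega\psi_n\cdot\mathcal E\varphi_n\,dx-\|\operatorname{div}\psi_n\|_\infty\|u_n-u^\dagger-\varphi_n\|_1\ge c-o(1).\qquad∎$$

**Remark 4.4.** Jumps do not prevent norm convergence elsewhere. If $u^\dagger$ satisfies (3.1), then Proposition 3.1, applied to arbitrary subsequences, gives $|\mathcal E(u_n-u^\dagger)|(F)\to0$ for every relatively closed $F$ with $|\mathcal E^su^\dagger|(F)=0$.

## 5 Local convergence rates

Regard TGV as a functional on $L^p$. Suppose that $\zeta\in\partial\,\mathrm{TGV}(u^\dagger)$, and denote the Bregman distance by

$$D(u)=\mathrm{TGV}(u)-\mathrm{TGV}(u^\dagger)-\langle\zeta,u-u^\dagger\rangle.$$

**Theorem 5.1.** *Let $w^\dagger\in W(u^\dagger)$. Suppose that, on an open set $U\subset\Omega$, the measure $\mathcal Eu^\dagger-w^\dagger$ is a smooth function $g^\dagger$ with values outside $\Lambda$. Let $U'\subset\subset U$ be open and non-empty, $t\ge0$ and $M>0$. There is a $C>0$ such that, whenever $\|u\|_{\mathrm{BD}}\le M$,*

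$$|\mathcal E(u-u^\dagger)|(U')\le C\big(D(u)^{1/2}+\|u-u^\dagger\|_{-t}^{\gamma}\big),\qquad\gamma=\begin{cases}1&\text{if }k=1,\\ 1/(t+2)&\text{if }k\ge2.\end{cases}\tag{5.1}$$

*The exponent $1/2$ of $D(u)$ cannot be increased.*

*Proof.* Under TGV-strict convergence, the left-hand side of (5.1) is lower semi-continuous and the right-hand side is continuous. By Theorem 2.1 we may therefore assume that $u$ is smooth, after enlarging $M$. Shrinking $U$, we may also assume that $g^\dagger$ is bounded. Let $w\in W(u)$, $\nu=\mathcal Eu-w\in L^1$ and $\sigma=g^\dagger/|g^\dagger|$.

As TGV is a semi-norm, $\langle\zeta,\cdot\rangle\le\mathrm{TGV}$ with equality at $u^\dagger$. The sublinear functional

$$\Phi(v,z)=\alpha_{k-1}\|\mathcal Ev-z\|_{\mathcal M}+S(z)-\langle\zeta,v\rangle$$

is thus non-negative, with $\Phi(u^\dagger,w^\dagger)=0$ and $\Phi(u,w)=D(u)$. Using the triangle inequality for $S$ and on $\Omega\setminus U$, we get for $\varepsilon>0$

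$$0\le\Phi(u^\dagger+\varepsilon u,w^\dagger+\varepsilon w)\le\varepsilon D(u)-\alpha_{k-1}\int_U\big(|g^\dagger|+\varepsilon|\nu|-|g^\dagger+\varepsilon\nu|\big)dx.$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. Fatou's lemma yields $\alpha_{k-1}b_\sigma(\nu;U)\le D(u)$.

Now put $\varphi=u-u^\dagger$, $z=w^\dagger-w$ and $G=g^\dagger+z$. On $U$ we have $G+\mathcal E\varphi=\nu$ and $PG=Pz$. Note that $d\ge2$ by Lemma 2.2. Theorem 2.1 bounds $\|z\|_{\mathrm{BD}}$ and $\|G\|_{d/(d-1)}$ uniformly in $u$, so Theorem 2.3 applies. For $k=1$ we have $z=0$ and take $h=1$. For $k\ge2$ we take $h=\|\varphi\|_{-t}^{1/(t+2)}$ if $0<\|\varphi\|_{-t}\le1$, the other cases being trivial. This proves (5.1).

For optimality, fix non-zero $\eta\in\mathcal C_c^\infty(U')$ and $a\in\mathrm{Sym}^l$, and let $\varphi_h=h\eta\sin(x_1/h)a$. As $h\to0$, we have $\|\varphi_h\|_1\to0$, $\|\mathcal E\varphi_h\|_\infty\le C$ and $\|\mathcal E\varphi_h\|_1\ge c>0$. Using $w^\dagger$ in (2.1) gives

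$$D(u^\dagger+\varepsilon\varphi_h)+D(u^\dagger-\varepsilon\varphi_h)\le\alpha_{k-1}\int_{U'}\frac{\varepsilon^2|\mathcal E\varphi_h|^2}{|g^\dagger|}\,dx\le C\varepsilon^2.$$

If (5.1) held with $D(u)^\varrho$, letting $h\to0$ would give $c\varepsilon\le C\varepsilon^{2\varrho}$ for all small $\varepsilon$. Hence $\varrho\le1/2$. ∎

**Corollary 5.2.** *In the situation of Theorem 5.1, suppose that $\zeta=K^*y$ for some $y\in Y^*$ and that $\|v\|_{-t}\le C\|Kv\|_Y$ for all $v$. Let $u^\delta$ solve (1.1) with $q=2$, $\beta=\delta$ and $\|f^\delta-Ku^\dagger\|_Y\le\delta$. As $\delta\to0$,*

$$|\mathcal E(u^\delta-u^\dagger)|(U')=\begin{cases}O(\delta^{1/2})&\text{if }k=1,\\ O(\delta^{1/(t+2)})&\text{if }k\ge2.\end{cases}$$

*Proof.* We argue as in [9]. With $r=\|Ku^\delta-f^\delta\|_Y$, comparison with $u^\dagger$ gives

$$\tfrac12r^2+\delta D(u^\delta)\le\tfrac12\delta^2+\delta\|y\|_{Y^*}(r+\delta).$$

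Hence $r$, $D(u^\delta)$ and $\|u^\delta-u^\dagger\|_{-t}$ are $O(\delta)$. The solutions are bounded in $\mathrm{BD}_l$ by Lemma 4.1, and (5.1) applies. ∎

**Example 5.3.** The hypotheses can be met for every $k$. Let $d\ge3$, $l=1$ and $u^\dagger(x)=(1-|x|^2)_+\,x$. In the open unit ball $B_1$,

$$\mathcal Eu^\dagger=(1-|x|^2)I-2x\otimes x$$

has at least two positive eigenvalues. The associated form cannot vanish on a hyperplane, so it is not in $\Lambda$. Since the displayed expression does not vanish on $\overline{B_1}$, its direction extends to a field $\sigma\in\mathcal C_c^\infty(B_2,\mathrm{Sym}^2)$ with $|\sigma|\le1$.

Let $N$ bound the degree of the polynomials in $\ker\mathcal E^{k-1}$. Choose $\theta_m\in\mathcal C_c^\infty(B_2\setminus\overline{B_1})$ dual to the monomials $x^m$ with $|m|\le N$, and subtract from $\sigma$ the field

$$\sum_{|m|\le N}\rho^{-d-|m|}\theta_m(\cdot/\rho)\int x^m\sigma\,dx.$$

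For large $\rho$, the new $\sigma$ is unchanged on $B_1$, satisfies $|\sigma|\le1$ and is orthogonal to $\ker\mathcal E^{k-1}$.

Take $\Omega=B_{3\rho}$, weights satisfying (3.2), and $\zeta=-\alpha_{k-1}\operatorname{div}\sigma$. Proposition 3.6 gives $\langle\zeta,\cdot\rangle\le\mathrm{TGV}$, while $\langle\zeta,u^\dagger\rangle=\alpha_{k-1}\|\mathcal Eu^\dagger\|_1\ge\mathrm{TGV}(u^\dagger)$. So $\zeta\in\partial\,\mathrm{TGV}(u^\dagger)$ and $0\in W(u^\dagger)$. For denoising in $L^p$, Corollary 5.2 with $t=0$ gives the rate $O(\delta^{1/2})$ on compact subsets of $B_1$.

## 6 Conclusions

For fixed finite weights, the gap between TGV-strict convergence and norm convergence is given by (1.2), and regularized solutions can exhaust it. For scalar functions, the whole first-order residual contributes. For vector and tensor fields in dimension at least three, generically only the singular part does.

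Two limitations remain. For fields smoother than $\mathcal C^1$, we have shown typical norm convergence only under (3.2). The rates are local, and while the exponent of the Bregman distance is optimal, we do not claim optimality of the rates in $\delta$.

## A Proof of Theorem 2.3

We use the following standard facts on matrix-valued pseudodifferential operators with symbols in $S^m_{1,0}$.

- A differential operator $B$ of order one on an open set, with smooth coefficients and injective principal symbol, has a properly supported left parametrix $Q$ of order $-1$. This means that $\mathrm{id}-QB$ has a smooth kernel. It follows from the parametrix for $B^*B$ [13, Section 18.1].
- Operators of order zero on $\mathbb R^d$ are bounded on $L^r$ for $1<r<\infty$ and from $L^1$ to $L^{1,\infty}$. The bounds depend on finitely many symbol semi-norms [17, Chapters I and VI].
- Operators of order $-1$ map the Besov space $B^0_{1,\infty}$, and hence the finite measures, continuously into $B^1_{1,\infty}$ [1, Chapter 6].

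Fix a real, even $\chi\in\mathcal C_c^\infty(\mathbb R^d)$ which equals one near $0$. Let $J_h$ be the Fourier multiplier with symbol $\chi(h\xi)$, and put $H_h=\mathrm{id}-J_h$. For $0<h\le1$, the operators $H_h$ are uniformly bounded on $L^1$, and their symbols are bounded in $S^0_{1,0}$. Summing over dyadic frequencies gives

$$\|H_hf\|_1\le Ch\|f\|_{B^1_{1,\infty}}.\tag{A.1}$$

In the setting of Theorem 2.3, write $\nu=G+\mathcal E\varphi$, and let $e$ be the expression in parentheses in (2.2). Thus $b_\sigma(\nu;U)\le e^2$.

**Lemma A.1.** *Let $V'\subset\subset V\subset U$ be open. If $\varphi$ is smooth and $e\le1$, then*

$$|\mathcal E\varphi|(V')\le C\Big(e+\big(e^2\,|\mathcal E\varphi|(V)\big)^{3/8}\Big),$$

*with $C$ independent of $\varphi$, $G$, $z$ and $h$.*

*Proof.* Choose $\eta\in\mathcal C_c^\infty(V,[0,1])$ with $\eta=1$ on $V'$, and put $b=|\nu|-\sigma\cdot\nu$. Subadditivity gives the pointwise bound

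$$|\mathcal E\varphi|-\sigma\cdot\mathcal E\varphi\le\min\big(2|\mathcal E\varphi|,\,b+2|G|\big)\le b+2\min(|\mathcal E\varphi|,|G|).$$

Multiply by $\eta$ and integrate. Since $\int b\,dx\le e^2\le e$ and

$$\int\eta\sigma\cdot\mathcal E\varphi\,dx=-\int\operatorname{div}(\eta\sigma)\cdot\varphi\,dx\le C\|\varphi\|_{-t,U},$$

we obtain

$$|\mathcal E\varphi|(V')\le Ce+2\int_V\min(|\eta\mathcal E\varphi|,|G|)\,dx.\tag{A.2}$$

The operator $P\mathcal E$ has injective principal symbol. Indeed, for non-zero $\xi$ and $a$, the tensor $\xi\odot a$ is a non-zero element of $\Lambda$ and so is not a multiple of $\sigma(x)$. Let $Q$ be a left parametrix of $P\mathcal E$ on $V$, and put $T=\eta\mathcal EQ$. Then

$$\eta\mathcal E\varphi=T(P\mathcal E\varphi)+R\varphi,$$

where $T$ has order zero and $R$ has a smooth kernel. Both kernels are compactly supported in $V\times V$, so we may regard $T$ and $R$ as operators on $\mathbb R^d$.

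On $V$, split $P\nu=r_1+r_2$, where $r_1$ is the restriction to $\{|\mathcal E\varphi|\le|G|\}$. From

$$|P\nu|^2=|\nu|^2-(\sigma\cdot\nu)^2\le2|\nu|b$$

we get $|r_1|^2\le4|G|b$ and $|r_2|^2\le4|\mathcal E\varphi|b$. Hölder's inequality yields

$$\|r_1\|_{2s/(s+1)}\le2M^{1/2}e,\qquad\|r_2\|_1\le2\big(e^2|\mathcal E\varphi|(V)\big)^{1/2}.\tag{A.3}$$

As $P\mathcal E\varphi=r_1+r_2-Pz$, we have $\eta\mathcal E\varphi=F_1+F_2$ with

$$F_1=J_h(\eta\mathcal E\varphi)+H_hR\varphi+H_hTr_1-H_hTPz,\qquad F_2=H_hTr_2.$$

Each of the four terms of $F_1$ is bounded by $Ce$ in $L^1(V)$:

1. If $\|f\|_\infty\le1$, then $\|\nabla^j\operatorname{div}(\eta J_hf)\|_\infty\le C_jh^{-1-j}$. By duality, $\|J_h(\eta\mathcal E\varphi)\|_1\le Ch^{-1-t}\|\varphi\|_{-t,U}$.
2. The kernel of $R$ is smooth and compactly supported, so $\|H_hR\varphi\|_1\le C\|\varphi\|_{-t,U}$.
3. Since $2s/(s+1)>1$, the third term is controlled by (A.3).
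4. On $\mathrm{Sym}^{l+1}$-valued fields, $\mathcal E$ also has injective symbol. Hence $z=Q'\mathcal Ez+R'z$ on $V$, with $Q'$ of order $-1$ and $R'$ smoothing, both properly supported. It follows that $\|TPz\|_{B^1_{1,\infty}}\le C\|z\|_{\mathrm{BD}(U)}$, and (A.1) gives $\|H_hTPz\|_1\le Ch\|z\|_{\mathrm{BD}(U)}$.

The operators $H_hT$ are of weak type $(1,1)$ uniformly in $h$. Put $\varrho=3s/(4s-1)<1$. As $V$ has finite measure, $\|F_2\|_{L^\varrho(V)}\le C\|r_2\|_1$. Since $\frac3{4\varrho}+\frac1{4s}=1$, Hölder's inequality gives

$$\int_V\min(|\eta\mathcal E\varphi|,|G|)\,dx\le\|F_1\|_{L^1(V)}+\int_V|F_2|^{3/4}|G|^{1/4}dx\le Ce+CM^{1/4}\|r_2\|_1^{3/4}.$$

Combine this with (A.2) and (A.3). ∎

*Proof of Theorem 2.3.* First let $\varphi$ be smooth. If $e>1$, then (2.2) holds with $C=M$. Otherwise choose $U'\subset\subset U''\subset\subset U$. Lemma A.1 and $|\mathcal E\varphi|(U)\le M$ give $|\mathcal E\varphi|(U'')\le Ce^{3/4}$. A second application gives

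$$|\mathcal E\varphi|(U')\le C\big(e+(e^2e^{3/4})^{3/8}\big)=C\big(e+e^{33/32}\big)\le2Ce.$$

For general $\varphi$, choose $U'\subset\subset U_0\subset\subset U$ and standard mollifiers $\rho_\varepsilon$. Apply the smooth case on $U_0$ to $\varphi_\varepsilon=\rho_\varepsilon*\varphi$, with the same $G$ and $z$. For small $\varepsilon$,

$$|\mathcal E\varphi_\varepsilon|(U_0)\le|\mathcal E\varphi|(U),\qquad\|\varphi_\varepsilon\|_{-t,U_0}\le\|\varphi\|_{-t,U}.$$

Moreover, $G+\mathcal E\varphi_\varepsilon=\rho_\varepsilon*\nu+(G-\rho_\varepsilon*G)$, and $\sigma$ is locally Lipschitz. Hence

$$b_\sigma(G+\mathcal E\varphi_\varepsilon;U_0)\le b_\sigma(\nu;U)+C\varepsilon|\nu|(U)+2\|G-\rho_\varepsilon*G\|_{L^1(U_0)}.$$

Letting $\varepsilon\to0$ and using the lower semi-continuity of $|\mathcal E\,\cdot|(U')$ proves (2.2). ∎
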